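# Robust Causal Estimation with Non-parametric Channel Uncertainty: The Exact Trade-off between Average and Worst-case Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrêa and López-Flores design linear estimators by minimizing the average mean-square error (MSE) over an $\mathcal H_2$ ball of channels, subject to a bound on the worst-case MSE. Their average is a limit of uniform averages over finite impulse responses of growing length $N$. Here this problem is solved over all causal estimators, including nonlinear and adaptive ones. The signals are Gaussian with rational spectra, and the noise spectrum is nonsingular. The ball bounds the power of the channel-output error, with a scalar frequency weight. The nominal channel has full rank and no more outputs than inputs.

Three results are proved under these assumptions. First, the linear minimax MSE equals the supremum of the Wiener MSE over the ball, so not even knowledge of the channel improves the worst case. Second, for every worst-case bound above that value, the least average MSE converges to the value of a finite semidefinite program. The program is built on the arithmetic mean of the observation spectrum if the estimator's memory tends to infinity more slowly than $N$. It is built on a matrix geometric mean if the memory grows faster than $N$. Third, for small radii and unlimited memory the trade-off disappears: one estimator is exactly minimax and asymptotically attains the known-channel Wiener MSE on a fraction of the ball that tends to one.

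## Notation

- $\zeta$ is the delay variable, $E(\zeta)=\sum_kE_k\zeta^k$, and $\int$ is the mean over $\zeta=e^{i\theta}$. Transfer functions and spectra have real coefficients, except for the test functions in the proof of Proposition 3.1.
- $\langle E,E'\rangle=\operatorname{Re}\int\operatorname{tr}E^*E'$ and $\|E\|^2=\langle E,E\rangle$. The $L^q$ norm is $\|\cdot\|_q$, and $|\cdot|$ is the Euclidean or Frobenius norm.
- $\mathcal R$ denotes the rational matrices without poles in $|\zeta|\le1$. A *Schur function* is a $\Theta\in\mathcal H_\infty$ with $\|\Theta\|_\infty\le1$.
- $\rightharpoonup$ denotes weak convergence in $\mathcal H_2$, that is, boundedness and convergence of each coefficient.
- For $\Phi\ge0$ with $\operatorname{tr}\Phi$ and $\log\det\Phi$ integrable, the *outer factor* is the unique outer $\psi\in\mathcal H_2$ with $\psi\psi^*=\Phi$ and $\psi(0)$ lower triangular with positive diagonal [10].
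- $\sigma_\nu$ is the Fejér mean of degree $\nu$, and $\sigma_\infty$ is the identity.
- $\Delta_\nu(\Phi,\Phi')^2=\sum_{|k|\le\nu}|\Phi_k-\Phi'_k|^2$.

## 1 Introduction

A minimax estimator protects against the least favourable channel of an uncertainty set, and may perform poorly on most of the others. To reduce this conservatism, [1] minimizes an average cost under a worst-case constraint. For $\mathcal H_2$ balls of channels, the average is taken uniformly over finite impulse responses (FIRs) of length $N$, with $N\to\infty$. The design problem is then a semidefinite program (SDP) on a preselected finite-dimensional space of linear filters. In the examples of [1], accepting 8–15% more worst-case MSE gives an improvement on most sampled channels.

These designs leave the underlying question unanswered. How well can any causal estimator perform on most of the ball, given its worst-case MSE, and must the worst case be sacrificed at all?

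This question is answered here for Gaussian signals and scalar frequency weights, under the assumptions of Section 2. When the channel has no more outputs than inputs, the results are as follows.

1. The worst case cannot be improved. The linear minimax value is also the minimax value for estimators that are told the channel (Proposition 4.1).
2. The limiting average/worst-case trade-off is the value of a finite SDP (Propositions 5.1 and 5.2). There are two such programs, for memory much shorter and much longer than $N$. With finite memory, the worst-case bound is required to exceed the minimax value.
3. With unlimited memory, the optimum is strictly below the average cost of every nonzero linear estimator that meets the same bound. For small radii it equals the known-channel cost, with no increase in the worst case (Proposition 6.1).

The main tool is a homogenization theorem for matrix spectral factorization (Proposition 3.1). A typical channel in the ball has a rapidly oscillating output spectrum. A causal filter that resolves these oscillations pays for their geometric mean, whereas a fixed filter pays for their arithmetic mean.

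Earlier work on uncertain channels treats minimax linear equalizers [2, 4, 16], and [2] also gives SDP lower bounds for the linear minimax value. Averaging the spectrum over random model errors leads to the cautious Wiener filter of [5], which corresponds to the arithmetic mean used below. Saddle points are known for convex classes of spectra [3], and linear filters are minimax over Wasserstein-type sets of noise laws [6, 7]. Those results do not apply directly to a ball of channels, on which the MSE of a filter is convex rather than concave. Blind identification from second-order statistics [8] is relevant when there are more outputs than inputs. Otherwise an all-pass factor remains unobservable, and this ambiguity is what determines the trade-off.

Several ideas are borrowed. Primal and dual oscillating test functions come from the homogenization of elliptic equations [9]. Control of spectral factors through log-determinants goes back to [10, 11]. Matrix interpolation is used as in [12, 15].

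Section 2 states the problem, and Section 3 derives the two mean spectra. Section 4 treats the worst case, Section 5 the trade-off, and Section 6 the comparison with linear and known-channel estimators. All proofs are in the Appendix.

## 2 Background and Problem Formulation

### 2.1 $\mathcal H_2$ Estimation

The observation $z$ and the signal $s$ to be estimated are
$$z=Hw+v,\qquad s=Fw .$$
The following assumptions hold throughout.

- $w$ is standard white Gaussian noise in $\mathbb R^m$.
- $v$ is an independent, zero-mean, stationary Gaussian process in $\mathbb R^p$. Its spectrum $\Gamma$ is rational, bounded and positive definite on the circle.
- $F,H_0\in\mathcal R$, and the $p\times m$ matrix $H_0$ has full rank at some point of the circle.

For $\gamma>0$, the channel belongs to
$$\mathcal S=\{H\in\mathcal R:\ \|H-H_0\|\le\gamma\}.$$

**Remark 2.1.** In [1] the source is $y=\phi_yw$, and the ball is $\|(H-H_0)W\|\le\gamma$. Suppose that $\phi_y^{\pm1}\in\mathcal R$ and $W=\omega\phi_y$, with $\omega$ scalar and $\omega^{\pm1}\in\mathcal R$. Filtering the observation by $\omega$ then gives the model above. This covers every weight of [1] when $m=1$, and also the matrix weight constructed in Remark 2.1 of [1]. Other matrix weights are not treated. ∇

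Put $P_H=HH^*$, $\Phi_H=P_H+\Gamma$, and
$$\mathcal J(G;K,\Phi)=\|F\|^2-2\langle GK,F\rangle+\langle G\Phi,G\rangle. \tag{2.1}$$
A linear estimator $G\in\mathcal H_2$ has MSE $J(G;H)=\mathcal J(G;H,\Phi_H)$. Define
$$\bar J(G)=\sup_{H\in\mathcal S}J(G;H),\qquad J_{\rm o}=\min_G\bar J(G),\qquad J_{\rm W}(H)=\min_GJ(G;H).$$
Since $\bar J$ is lower semicontinuous and strongly convex, it has a unique minimizer $G_{\rm M}$. Comparing the channels $H_0\pm X$ gives $\bar J(G)\ge\gamma^2\|G\|_\infty^2$, so $G_{\rm M}\in\mathcal H_\infty$. Because the signals are Gaussian, the Wiener cost $J_{\rm W}(H)$ is the least MSE of any causal estimator that knows $H$.

### 2.2 The Average Cost/Worst-Case Constraint Problem

An *estimator* is a Borel function $f$ of $(z_t)_{t\le0}$. It has *memory* $T\le\infty$ if it uses only the samples with $-T<t\le0$. Its MSE and worst-case MSE are
$$R(f;H)=\mathbb E_H|s_0-f|^2,\qquad \bar R(f)=\sup_{H\in\mathcal S}R(f;H).$$

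As in [1], let $\mu_N$ be the law of $H_0+X$, where $X$ is uniformly distributed over the polynomials of degree at most $N$ with $\|X\|\le\gamma$.

**Prob. 1:**
$$V_{N,T}(\beta)=\inf\Big\{\int R(f;H)\,d\mu_N(H):\ f\text{ has memory }T,\ \bar R(f)\le\beta\Big\}.$$

The constraint applies to the whole ball, including channels of arbitrarily high order.

## 3 Average Performance Criteria

### 3.1 The Arithmetic Mean

Let
$$P_a=H_0H_0^*+(\gamma^2/p)I,\qquad\Phi_a=P_a+\Gamma .$$
For $G\in\mathcal H_\infty$, the $\mu_N$-average of $J(G;H)$ tends to
$$\eta(G)=\mathcal J(G;H_0,\Phi_a).$$
This is the criterion of [1, Proposition 3.2].

### 3.2 The Geometric Mean

On the frequency scale $1/N$, the perturbation $X$ resembles a stationary $p\times m$ process $\Xi(t)$, $t\in\mathbb R$. The entries of $\Xi$ are independent circular complex Gaussian processes with covariance
$$\frac{\gamma^2}{pm}\int_0^1e^{i\lambda t}\,d\lambda .$$

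Time shifts act as an ergodic unitary group on the square-integrable functionals of $\Xi$. By Stone's theorem, this space is $\mathbb C\oplus L_+\oplus L_-$. Here $L_+$ and $L_-=\overline{L_+}$ are the spectral subspaces of the positive and negative frequencies.

Let $\Phi>0$ be a $p\times p$ functional of $\Xi$ with $\Phi^{\pm1}$ bounded. Define the Hermitian matrix $\mathbb G(\Phi)$ by
$$x\,\mathbb G(\Phi)\,x^*=\min_{r\in L_+^{1\times p}}\mathbb E\,(x+r)\Phi(x+r)^*,\qquad x\in\mathbb C^{1\times p}. \tag{3.1}$$
For any $\Phi\ge0$, let $\Phi^{[k]}$ be obtained by moving each eigenvalue to the nearest point of $[1/k,k]$.

**Proposition 3.1.** Let $D$ be a bounded rational spectrum. Assume either that $D>0$ on the circle, or that $D=0$ and $p\le m$. Put
$$\Phi(\theta)=\big(H_0(e^{i\theta})+\Xi(0)\big)\big(H_0(e^{i\theta})+\Xi(0)\big)^*+D(e^{i\theta}).$$
Then $\mathbb G(\Phi(\theta)^{[k]})$ converges in $L^1(d\theta)$ to a bounded, boundedly invertible spectrum $\mathbb G_D$, and:

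**(a)** each coefficient of the outer factor of $HH^*+D$ converges in $\mu_N$-probability to the corresponding coefficient of the outer factor of $\mathbb G_D$;

**(b)** $\log\det\mathbb G_D=\mathbb E\log\det\Phi$ almost everywhere;

**(c)** $H_0H_0^*+D\le\mathbb G_D<P_a+D$ almost everywhere. ∇

Set $\Phi_g=\mathbb G_\Gamma$ and, when $p\le m$, $P_g=\mathbb G_0$.

**Remark 3.1.** For $p=1$, part (b) gives the explicit formula
$$\Phi_g=\exp\mathbb E\log\big(|H_0+\Xi(0)|^2+\Gamma\big),$$
and similarly for $P_g$. For $p>1$, part (a) shows that factorizing one random FIR spectrum gives a consistent approximation of the outer factor. ∇

## 4 Minimax Estimators

**Proposition 4.1.** If $p\le m$, then
$$\sup_{H\in\mathcal S}J_{\rm W}(H)=\inf_f\bar R(f)=J_{\rm o}.$$
Moreover, $\bar J(\sigma_\nu G_{\rm M})\to J_{\rm o}$ as $\nu\to\infty$. ∇

Thus a linear filter is minimax among all estimators. The reason is that any mixture of channels in $\mathcal S$ can be imitated by a single channel with a suitable all-pass factor. A causal estimator cannot undo that factor, even when it is known.

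## 5 Robust Estimation Based on an Average Criterion

In this section $p\le m$.

### 5.1 Two Limit Problems

For $e\in\{a,g\}$, let $\Psi_e$ and $O_e$ be the outer factors of $\Phi_e$ and $P_e$. Put
$$\mathcal K_e=\{K\in\mathcal H_\infty:\ KK^*\le P_e,\ \langle K,H_0\rangle\ge\|H_0\|^2\},\qquad\rho_e(G)=\sup_{K\in\mathcal K_e}\mathcal J(G;K,\Phi_e).$$
As the proofs show, $\mathcal K_e$ describes the weak limits of channels in $\mathcal S$ that cannot be distinguished from a typical one.

**Prob. 2:**
$$V_e(\beta)=\min\{\mathcal J(G;H_0,\Phi_e):\ G\in\mathcal H_2,\ \rho_e(G)\le\beta\}.$$

Choose a stable, controllable realization of order $n$,
$$\begin{bmatrix}F\\H_0\end{bmatrix}=\begin{bmatrix}C\\C_0\end{bmatrix}(I-\zeta A)^{-1}B .$$
Let $\Omega=\sum_{k\ge0}(A^{\rm T})^kC^{\rm T}CA^k$. For $E\in\mathcal H_\infty$, write $\mathcal A_E(Y)=\sum_{k\ge0}(A^{\rm T})^kYE_k$.

**Proposition 5.1.** For $\beta\ge J_{\rm o}$, Prob. 2 has a unique solution. It is
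$$G=C(I-\zeta A)^{-1}L\,\Psi_e^{-1},$$
where $L\in\mathbb R^{n\times p}$, $\lambda\ge0$, $Q=Q^{\rm T}$ and $\Pi=\Pi^{\rm T}$ solve
$$\min\ \|F\|^2+\operatorname{tr}L^{\rm T}\Omega L-2\operatorname{tr}B^{\rm T}\mathcal A_{\Psi_e^{-1}H_0}(\Omega L)$$
subject to
$$\|F\|^2+\operatorname{tr}L^{\rm T}\Omega L-2\lambda\|H_0\|^2+\operatorname{tr}B^{\rm T}QB+\operatorname{tr}\Pi\le\beta,$$
$$Q\ge A^{\rm T}QA,\qquad\begin{bmatrix}Q&Z\\Z^{\rm T}&\Pi\end{bmatrix}\ge0,\qquad Z=\lambda\mathcal A_{O_e}(C_0^{\rm T})-\mathcal A_{\Psi_e^{-1}O_e}(\Omega L).$$
The optimal value is $V_e(\beta)$. ∇

A Schur complement for the convex quadratic term turns this into an SDP. Its size depends only on $n$ and $p$, and no class of filters has been preselected.

### 5.2 The Exact Trade-off

The following is the main result.

**Proposition 5.2.** Let $p\le m$.

**(a)** For every $\beta\ge J_{\rm o}$ there is an estimator $f$ of unlimited memory, independent of $N$, such that $\bar R(f)\le\beta$ and $R(f;H)\to V_g(\beta)$ in $\mu_N$-probability.

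**(b)** For $\beta>J_{\rm o}$ and any sequence $T=T_N$,
$$\lim_{N\to\infty}V_{N,T}(\beta)=\begin{cases}V_g(\beta)&\text{if }T/N\to\infty,\\ V_a(\beta)&\text{if }T\to\infty\text{ and }T/N\to0.\end{cases}$$

**(c)** Let $\beta\ge J_{\rm o}$, and let $f_N$ be any estimators with $\bar R(f_N)\le\beta$. Then, for every $\varepsilon>0$,
$$\mu_N\{H:\ R(f_N;H)<V_g(\beta)-\varepsilon\}\to0 .$$
If their memories satisfy $T\to\infty$ and $T/N\to0$, the same holds with $V_a$ in place of $V_g$. ∇

Part (c) excludes improvement not only on average, but on any fixed positive fraction of the ball.

## 6 Comparing Robust Estimators

### 6.1 Linear and Known-Channel Estimators

Let $V_{\rm W}=\min_G\mathcal J(G;H_0,\Phi_g)$.

**Proposition 6.1.** For all $p$ and $m$, $J_{\rm W}(H)\to V_{\rm W}$ in $\mu_N$-probability. In addition:

**(a)** Let $p\le m$, $G\ne0$ and $\bar J(G)\le\beta$. Then $V_g(\beta)\le V_a(\beta)\le\eta(G)$, and
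$$V_g(\beta)\le\eta(G)-\langle G(\Phi_a-\Phi_g),G\rangle<\eta(G).$$
The estimator of Proposition 5.2(a) has smaller MSE than $G$ on a set whose $\mu_N$-measure tends to one.

**(b)** Let $p\le m$. There is $\gamma_0>0$, depending on $F$, $H_0$ and $\Gamma$, such that $V_g(J_{\rm o})=V_{\rm W}$ whenever $\gamma\le\gamma_0$.

**(c)** Let $p>m$. For every $\gamma$ there is an estimator of unlimited memory with $\bar R(f)\le J_{\rm o}$ and $R(f;H)\to V_{\rm W}$ in $\mu_N$-probability. ∇

In case (b), one estimator is simultaneously minimax and, on most of the ball, asymptotically as good as knowing the channel.

### 6.2 Examples

Both examples are scalar, and $\xi$ denotes a standard complex Gaussian variable.

**A flat nominal channel.** Let $F=H_0=1$, $\Gamma=\sigma^2$ and $\gamma<1$. Then $\Phi_g=\exp\mathbb E\log(|1+\gamma\xi|^2+\sigma^2)$ is constant. Every $K\in\mathcal K_g$ has $K(0)\ge1$, so $G=1/\Phi_g$ satisfies
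$$\rho_g(G)=V_{\rm W}=1-1/\Phi_g\le J_{\rm o}.$$
Hence $V_g(J_{\rm o})=V_{\rm W}$.

The choice $G=1$ gives $J_{\rm o}\le\gamma^2+\sigma^2$. The pair $K=P=1-\gamma^2$ in (A.6) gives $J_{\rm o}\ge1-(1-\gamma^2)^2/(1-\gamma^2+\sigma^2)$. With $E_1(x)=\int_x^\infty e^{-t}\,dt/t$, the limits as $\sigma\to0$ are as follows.

| Quantity | Limit | Value at $\gamma=0.3$ |
|---|---|---|
| Minimax MSE | $\gamma^2$ | $0.090$ |
| Best linear average, with no constraint | $\gamma^2/(1+\gamma^2)$ | $0.083$ |
| Best average among all minimax estimators | $1-e^{-E_1(1/\gamma^2)}$ | $1.2\times10^{-6}$ |

**A persistent trade-off.** Let $F=1$, $H_0=1+\zeta$ and $\gamma=3$. The channel $\zeta$ lies in $\mathcal S$, so $J_{\rm o}=1$. Since $P_g\ge\exp\mathbb E\log|3\xi|^2>4$, the function $K=2\zeta$ lies in $\mathcal K_g$. The constraint $\rho_g(G)\le1$ then forces $G=0$. Thus $V_g(J_{\rm o})=1>V_{\rm W}$, and the restriction on $\gamma$ in Proposition 6.1(b) cannot be dropped.

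## 7 Concluding Remarks

Under the assumptions of Section 2, with $p\le m$, linear filters are optimal in the worst case. They are not optimal for the average cost/worst-case constraint problem, whose solution over all estimators is a finite SDP. Memory on the scale of the channel length separates the arithmetic-mean regime from the geometric-mean regime.

The regime in which $T/N$ tends to a positive constant remains open, as does the case of general matrix weights. The finite-memory estimators below establish attainability, and no claim is made about their computational efficiency.

## 9 Appendix

Below, $c$ denotes positive constants that do not depend on $N$.

### Preliminaries

**Auxiliary Proposition 1.** Let $\psi,\psi'$ be the outer factors of $p\times p$ spectra $\Phi,\Phi'$, with $\Phi^{-1}$ bounded. Then
$$\|\psi^{-1}\psi'-I\|^2\le\int\big[\operatorname{tr}\Phi^{-1}\Phi'-p-\log\det\Phi^{-1}\Phi'\big].$$

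*Proof.* Put $E=\psi^{-1}\psi'$. The left side equals $\int\operatorname{tr}\Phi^{-1}\Phi'-2\operatorname{tr}E(0)+p$. The matrix $E(0)$ is triangular with positive diagonal, so $\operatorname{tr}E(0)\ge p+\log\det E(0)$. Finally, $2\log\det E(0)=\int\log\det\Phi^{-1}\Phi'$. ■

**Auxiliary Proposition 2** (Carathéodory–Schur, see [15]). Let $\Theta\in\mathcal H_\infty$ be $p\times m$, with $p\le m$ and $\|\Theta\|_\infty<1$. For every $k$ there is $\Theta^{(k)}\in\mathcal R$ that has the same first $k$ coefficients and satisfies $\Theta^{(k)}\Theta^{(k)*}=I$ on the circle.

*Proof.* Perform $k$ steps of Schur's algorithm and replace the remainder by $[I\ \ 0]$. The Möbius maps involved are real, and they preserve co-isometries. ■

The coefficients of $F$ are absolutely summable. Hence
$$G_N\rightharpoonup G,\quad K_N\rightharpoonup K\quad\Longrightarrow\quad\langle G_NK_N,F\rangle\to\langle GK,F\rangle. \tag{A.1}$$

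Let $\mathcal U=\{C(I-\zeta A)^{-1}L:\ L\in\mathbb R^{n\times p}\}$, a finite-dimensional subspace of $\mathcal R$. If $\Phi^{\pm1}$ are bounded and $\Phi$ has outer factor $\psi$, then
$$\mathcal J(U\psi^{-1};K,\Phi)=\|F\|^2-\|u\|^2+\|U-u\|^2,\qquad u=C(I-\zeta A)^{-1}\sum_kA^kB(\psi^{-1}K)_k^{\rm T}. \tag{A.2}$$
Indeed, $u$ is the causal part of $F(\psi^{-1}K)^*$. Since $u\in\mathcal U$, projecting $U$ onto $\mathcal U$ does not increase the cost for any $K$. Moreover, the minimum $\|F\|^2-\|u\|^2$ is weakly continuous in $\psi^{-1}K$.

### Proof of Proposition 3.1

Write $X(\theta)$ for $X(e^{i\theta})$, and put $\Phi_N=HH^*+D$.

*Step 1: local limits.* The coefficients of $X$ are uniform on a ball in $\mathbb R^d$, where $d=pm(N+1)$. A $j$-dimensional orthogonal projection, scaled by $\sqrt d/\gamma$, has density proportional to $(1-|x|^2/d)_+^{(d-j)/2}$. This density tends to the standard Gaussian density, and it is at most $c_je^{-|x|^2/4}$ for $d\ge2j$.

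Consequently, all moments of $X(\theta)$ are bounded uniformly in $N$ and $\theta$. Computing covariances shows that, for almost every $(\theta,\theta')$, the processes $X(\theta+t/N)$ and $X(\theta'+t/N)$ converge in finite-dimensional law to independent copies of $\Xi(t)$.

If $p\le m$, then also
$$\mu_N\{\lambda_{\min}(P_H(\theta))\le t\}\le c\sqrt t \tag{A.3}$$
uniformly in $\theta$ and large $N$. It suffices to check this under the dominating Gaussian law. Under that law the entries of $X(\theta)$ are independent, and each has a real or imaginary part with variance bounded below. Given the other rows of $H(\theta)$, choose a unit vector orthogonal to them. One of its coordinates has modulus at least $m^{-1/2}$. Hence the distance of the remaining row from their span is at most $r$ with probability at most $cr$. The least singular value is at least $p^{-1/2}$ times the smallest of these distances, which proves (A.3).

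Call a functional *elementary* if it has the form
$$r=\int_{\mathbb R}h(t)\,Y(\Xi(t+\cdot))\,dt,$$
where $Y$ is a bounded continuous function of finitely many values of the path, and $\hat h(\lambda)=\int_{\mathbb R}h(t)e^{i\lambda t}dt$ belongs to $C_c^\infty(0,\infty)$. By the spectral theorem, elementary functionals span a dense subspace of $L_+$. Define
$$r_N(\theta)=\int_{\mathbb R}h(t)\,Y\big(X(\theta+(t+\cdot)/N)\big)\,dt .$$
Its $j$-th Fourier coefficient contains the factor $\hat h(j/N)$. Thus the $r_N$ are uniformly bounded analytic polynomials that vanish at $0$ to order at least $cN$.

By Fubini's theorem and dominated convergence, the mixed moments of $X$ and finitely many $r_N$, evaluated at $\theta$ and $\theta'$, converge to those of two independent copies of $(\Xi(0),r)$. This limit law is determined by its moments. Computing a variance therefore gives
$$\int\varphi(\theta,X(\theta),r_N(\theta))\ \to\ \int\mathbb E\,\varphi(\theta,\Xi(0),r)\quad\text{in probability}, \tag{A.4}$$
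for every continuous $\varphi$ of polynomial growth.

*Step 2: bounded spectra.* Fix $k$. In this step, $\Phi$ and $\Phi_N$ stand for $\Phi^{[k]}$ and $\Phi_N^{[k]}$, and $\mathbb G=\mathbb G(\Phi(\theta))$.

Let $a\in I+L_+^{p\times p}$ have the minimizers of (3.1) as its rows. The normal equations say that $a\Phi$ is orthogonal to $L_+$. Hence $\mathbb Ea\Phi=\mathbb Ea\Phi a^*=\mathbb G$. It follows that $b=\Phi a^*\mathbb G^{-1}$ belongs to $I+L_+^{p\times p}$, and that
$$\mathbb E\,b^*\Phi^{-1}b=\mathbb G^{-1}.$$

Approximate $a-I$ and $b-I$ in $L^2(d\theta;L_+)$ by finite sums $\sum_j\chi_j(\theta)r_j$, with $\chi_j$ matrix trigonometric polynomials and $r_j$ elementary. Call the resulting approximants $\tilde a$ and $\tilde b$. Replacing each $r_j$ by $r_{j,N}$ gives, for large $N$, bounded analytic functions $a_N,b_N\rightharpoonup I$.

From any subsequence, extract one along which (A.4) holds almost surely for a countable dense family of such tests. The outer factors $\psi_N$ and their inverses are uniformly bounded. Any weak limit $\psi$ is therefore outer, with bounded inverse. For a row polynomial $x$, weak lower semicontinuity gives
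$$\|x\psi\|^2\le\lim\|xa_N\psi_N\|^2=\int x\,\mathbb E[\tilde a\Phi\tilde a^*]\,x^* .$$
Improving the approximation yields $\|x\psi\|^2\le\int x\mathbb Gx^*$. Both sides are unchanged when $x$ is multiplied by $\zeta^{-j}$. The inequality thus holds for all trigonometric polynomials, so $\psi\psi^*\le\mathbb G$.

The same argument applied to $\psi_N^{-1}b_Nx$, with $x$ a column, gives $(\psi\psi^*)^{-1}\le\mathbb G^{-1}$. Hence $\psi\psi^*=\mathbb G$. This proves (a) for the truncated spectra. Denote the limit factor by $\Psi^{[k]}$.

*Step 3: removing the truncation.* Apply Auxiliary Proposition 1 to $\Phi_N^{[k]}$ and $\Phi_N$. An eigenvalue $\lambda>k$ contributes at most $\lambda/k$ to the integrand. An eigenvalue $\lambda<1/k$ contributes at most $\log(1/(k\lambda))$, and the others contribute nothing. By the moment bounds, (A.3) when $D=0$, and the Cauchy–Schwarz inequality,
$$\mathbb E\|\psi_N-\psi_N^{[k]}\|_1\le\varepsilon_k,\qquad\varepsilon_k\to0,$$
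uniformly in large $N$.

Lower semicontinuity gives $\|\Psi^{[k]}-\Psi^{[l]}\|_1\le\varepsilon_k+\varepsilon_l$. Also $\Psi^{[k]}\Psi^{[k]*}\le\mathbb E\Phi+I$. Thus $\Psi^{[k]}$ converges boundedly in $L^1$ to some $\Psi\in\mathcal H_\infty$, and $\psi_N\to\Psi$ coefficientwise in probability. Put $\mathbb G_D=\Psi\Psi^*$.

The same tail bounds extend (A.4) to $\log\det\Phi_N$ multiplied by any continuous weight. Since $\det\psi_N$ is outer, $\log|\det\Psi(\zeta)|^2$ is the Poisson integral of the bounded function $\mathbb E\log\det\Phi$. Therefore $\Psi^{-1}\in\mathcal H_\infty$, and (a) and (b) follow.

*Step 4: the inequalities.* Let $\phi$ be the outer factor of $D$, or zero if $D=0$. The functions $\psi_N^{-1}[H\ \ \phi]$ are Schur, and so is their limit $\Psi^{-1}[H_0\ \ \phi]$. This is the lower bound in (c).

Since $\Phi^{[k]}\le\Phi+I/k$, for almost every $\theta$ one has
$$x\mathbb G_Dx^*\le\mathbb E(x+r)\Phi(x+r)^*\qquad\text{for all }x\text{ and all }r\in(L_+\cap L^4)^{1\times p}. \tag{A.5}$$
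For $x\ne0$, the variable $x\Phi x^*$ is real and non-constant, so it is not orthogonal to $L_+$. Some elementary $r_0$ and small complex $\varepsilon$ then give $\mathbb E|1+\varepsilon r_0|^2x\Phi x^*<\mathbb E\,x\Phi x^*$. As $\mathbb E\Phi=P_a+D$, this completes (c). ■

### Typical Channels

The coefficients of $X$ are sign-symmetric, have fourth moments $O(N^{-2})$, and have negatively correlated squares. Each Fourier coefficient of $P_H$ therefore differs from that of $P_a$ by $O(1/N)$ in mean square. Thus $\mathbb E\Delta_\nu(P_H,P_a)^2\le c(\nu+1)/N$.

Countably many convergences in probability can be made to hold simultaneously on sets whose probability tends to one. Hence there are compact sets $\mathcal T_N\subset\operatorname{supp}\mu_N$, with $\mu_N(\mathcal T_N)\to1$, such that every sequence $H_N\in\mathcal T_N$ has the following properties. Write $P_N=P_{H_N}$ and $\Phi_N=\Phi_{H_N}$.

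- **(T1)** $H_N\rightharpoonup H_0$, $\|H_N\|^2\to\|H_0\|^2+\gamma^2$, and $\|H_N\|_4\le c$. Also $P_N\to P_a$ coefficientwise.
- **(T2)** The outer factor of $\Phi_N$ tends weakly to $\Psi_g$. If $p\le m$, the outer factor $O_{N,\delta}$ of $P_N+\delta I$ tends weakly to that of $\mathbb G_{\delta I}$, denoted $O_\delta$, for each $\delta\in\{0,1,\frac12,\dots\}$.
- **(T3)** If a sequence $T=o(N)$ has been specified, then $\Delta_{2T}(P_N,P_a)\to0$.

Let $p\le m$. By (T2) and Proposition 3.1(b), $\int\operatorname{tr}\log(I+\delta P_N^{-1})$ has a limit $\epsilon(\delta)$, and $\epsilon(\delta)\to0$ as $\delta\to0$. Auxiliary Proposition 1 then gives $\|O_\delta-O_g\|_1\le c\sqrt{\epsilon(\delta)}$.

### Proof of Proposition 4.1

Let $\mathcal C$ be the convex set of pairs $(K,P)$, with $K\in\mathcal H_\infty$ and $P$ a bounded rational spectrum, such that
$$KK^*\le P,\qquad\int\operatorname{tr}P-2\langle K,H_0\rangle+\|H_0\|^2\le\gamma^2 .$$
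It contains $(H,P_H)$ for every $H\in\mathcal S$. Call a pair *interior* if the first inequality is uniformly strict and the second is strict. For small $\varepsilon$, the pair $(H_0,P_{H_0}+\varepsilon I)$ is interior. So is every proper convex combination of it with an element of $\mathcal C$.

Given an interior pair, let $O$ be the outer factor of $P$. Apply Auxiliary Proposition 2 to $\Theta=O^{-1}K$, and put $H^{(k)}=O\Theta^{(k)}$. Then $P_{H^{(k)}}=P$ and $H^{(k)}\rightharpoonup K$. In particular, $H^{(k)}\in\mathcal S$ for large $k$. By (A.1) and (A.2),
$$J(G;H^{(k)})\to\mathcal J(G;K,P+\Gamma),\qquad J_{\rm W}(H^{(k)})\to\min_G\mathcal J(G;K,P+\Gamma).$$
The first limit is affine in $(K,P)$, and the second is concave and nonnegative. Their suprema over interior pairs therefore equal their suprema over $\mathcal C$. Thus
$$\sup_{\mathcal C}\mathcal J(G;K,P+\Gamma)=\bar J(G),\qquad\sup_{\mathcal C}\min_G\mathcal J(G;K,P+\Gamma)\le\sup_{\mathcal S}J_{\rm W}. \tag{A.6}$$

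On $\mathcal C$ one has $\mathcal J\ge\langle G\Gamma,G\rangle$, while $G=0$ gives $\|F\|^2$. So $G$ may be restricted to a weakly compact ball. The function $\mathcal J$ is convex and weakly lower semicontinuous in $G$, and affine in $(K,P)$. Fan's theorem [13] permits the interchange of minimum and supremum, so $J_{\rm o}\le\sup J_{\rm W}$. Together with $\sup J_{\rm W}\le\inf_f\bar R(f)\le J_{\rm o}$, this proves the equalities.

For the last assertion, put $G=G_{\rm M}$, $G_\nu=\sigma_\nu G$, $E=F-GH_0$ and $E_\nu=F-G_\nu H_0$. Given $H=H_0+X\in\mathcal S$, let $X_\nu=\sigma_\nu X$ and $S_\nu=\sigma_\nu(XX^*)$. Jensen's inequality gives $S_\nu\ge X_\nu X_\nu^*$ and $\|G_\nu X\|^2\le\langle GS_\nu,G\rangle$. The pair
$$K=H_0+X_\nu,\qquad P=KK^*+S_\nu-X_\nu X_\nu^*$$
lies in $\mathcal C$. By (A.6),
$$J(G;H_0)-2\langle X,\sigma_\nu(G^*E)\rangle+\langle GS_\nu,G\rangle\le J_{\rm o}.$$
On the other hand,
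$$J(G_\nu;H)\le J(G_\nu;H_0)-2\langle X,G_\nu^*E_\nu\rangle+\langle GS_\nu,G\rangle.$$
Since $G$ is bounded, both $\sigma_\nu(G^*E)$ and $G_\nu^*E_\nu$ tend to $G^*E$ in $L^2$. Hence $J(G_\nu;H)\le J_{\rm o}+o(1)$, uniformly over $\mathcal S$. ■

If $K\in\mathcal K_a$, then $(K,P_a)\in\mathcal C$. Also $\mathcal K_g\subset\mathcal K_a$. It follows from (A.6) that
$$\rho_g(G)+\langle G(\Phi_a-\Phi_g),G\rangle\le\rho_a(G)\le\bar J(G). \tag{A.7}$$

### Proof of Proposition 5.1

**Auxiliary Proposition 3.** For $e\in\{a,g\}$, there is $\Theta$ with $\|\Theta\|_\infty<1$ and $\langle O_e\Theta,H_0\rangle>\|H_0\|^2$.

*Proof.* First, $\det P_e>\det H_0H_0^*$ almost everywhere. For $e=a$ this is clear. For $e=g$, fix a matrix $\xi$ of full row rank and consider
$$\lambda\mapsto\log\det\big((H_0+\lambda\xi)(H_0+\lambda\xi)^*\big).$$
This function is subharmonic by the Cauchy–Binet formula, and it tends to infinity. Its circular means are at least its value at zero, and strictly larger for large radii. Averaging over the circular Gaussian law and using Proposition 3.1(b) gives the claim.

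Now $\Theta_0=O_e^{-1}H_0$ is Schur. The matrix $S=\Theta_0\Theta_0^*$ is almost everywhere invertible and different from $I$. Put $M=I-\Theta_0^*\Theta_0$, and let $E$ be the outer factor of $I+\varepsilon M$, where $0<\varepsilon\le1$. Then $\Theta_0E$ is Schur, because
$$\Theta_0EE^*\Theta_0^*=S+\varepsilon(S-S^2)\le I .$$
Auxiliary Proposition 1 gives $\|E-I\|^2\le m\varepsilon^2/2$. Using $EE^*=I+\varepsilon M$,
$$2\langle H_0E,H_0\rangle-2\|H_0\|^2=\varepsilon\int\operatorname{tr}O_e(S-S^2)O_e^*-\|H_0(E-I)\|^2 .$$
This is positive for small $\varepsilon$. Multiplying $\Theta_0E$ by a constant slightly below one finishes the proof. ■

By (A.7), Prob. 2 is feasible, and strong convexity gives a unique solution. By (A.2), the solution has $G\Psi_e=C(I-\zeta A)^{-1}L$ for some $L$. Then $\langle G\Phi_e,G\rangle=\operatorname{tr}L^{\rm T}\Omega L$, and the objective takes the stated form.

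Write $K=O_e\Theta$ and $Y=\sum_kA^kB\Theta_k^{\rm T}$. Multiplying out the series gives
$$\langle GK,F\rangle=\operatorname{tr}Y^{\rm T}\mathcal A_{\Psi_e^{-1}O_e}(\Omega L),\qquad\langle K,H_0\rangle=\operatorname{tr}Y^{\rm T}\mathcal A_{O_e}(C_0^{\rm T}).$$
The tangential Nevanlinna–Pick theorem [12] states that a matrix $Y$ arises in this way from a Schur function if and only if
$$\sum_{k\ge0}A^k(BB^{\rm T}-YY^{\rm T})(A^{\rm T})^k\ge0 . \tag{A.8}$$
A real interpolant is obtained by taking real parts of the coefficients.

Thus $\rho_e(G)$ is the maximum of an affine function of $Y$ under the convex constraints (A.8) and $\langle K,H_0\rangle\ge\|H_0\|^2$. Auxiliary Proposition 3 and controllability supply a strictly feasible point, so strong duality holds with attainment. Use the multipliers $Q-A^{\rm T}QA\ge0$ and $2\lambda\ge0$. The dual function is
$$\|F\|^2+\operatorname{tr}L^{\rm T}\Omega L-2\lambda\|H_0\|^2+\operatorname{tr}B^{\rm T}QB+\sup_Y\big(2\operatorname{tr}Z^{\rm T}Y-\operatorname{tr}Y^{\rm T}QY\big).$$
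The last supremum is the least $\operatorname{tr}\Pi$ allowed by the block inequality. ■

### Proof of Proposition 5.2(c)

In the general case take $e=g$ and $T=\infty$. In the short-memory case take $e=a$. It suffices to prove $\liminf R(f_N;H_N)\ge V_e(\beta)$ along every sequence $H_N\in\mathcal T_N$.

*Step 1: reduction to a filter.* Under $H_N$, project $f_N$ onto the closed linear span of the samples it may use. Write the projection as $(G_Nz)_0$, where $G_N$ has degree less than $T$.

Suppose that $P_{H'}$ and $P_N$ have the same coefficients for $|k|<T$. The samples then have the same law under $H'$ and $H_N$. The conditional expectation of $s_0$ under $H'$ is linear in the samples, so orthogonality gives
$$R(f_N;H')\ge J(G_N;H')=\|F\|^2-2\langle G_NH',F\rangle+\langle G_N\Phi_N,G_N\rangle. \tag{A.9}$$
In particular $\langle G_N\Gamma,G_N\rangle\le\beta$. Pass to a subsequence that realizes the lower limit and has $G_N\rightharpoonup G$.

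*Step 2: the quadratic term.* The claim is that
$$\liminf\langle G_N\Phi_N,G_N\rangle\ge\langle G\Phi_e,G\rangle. \tag{A.10}$$
For $e=g$, this follows from (T2) and lower semicontinuity of the norm. For $e=a$ and any polynomial $x$,
$$\langle G_N\Phi_N,G_N\rangle\ge2\langle x\Phi_N,G_N\rangle-\langle x\Phi_N,x\rangle .$$
For large $N$, only lags up to $2T$ enter the right side. By (T3), it tends to $2\langle x\Phi_a,G\rangle-\langle x\Phi_a,x\rangle$. Now let $x\to G$.

*Step 3: indistinguishable spectra.* There are $O'_N\in\mathcal R$ with $O'_N\rightharpoonup O_e$ such that $O'_NO_N'^*$ and $P_N$ have the same coefficients for $|k|<T$. For $e=g$, take $O'_N=O_{N,0}$.

For $e=a$, let $\Sigma_j(P)$ be the block Toeplitz matrix of $P$ with $j$ block rows. Put $h_j=\log\det\Sigma_j(P_N)-\log\det\Sigma_{j-1}(P_N)$. This is the log-determinant of a prediction-error covariance, so it is nonincreasing in $j$. The Yule–Walker extension [14] is a positive rational spectrum $P'_N$ that matches $P_N$ for $|k|<T$ and has $\int\log\det P'_N=h_T$. Let $O'_N$ be its outer factor.

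Take $j=T$ or $j=2T$. By (T3), $j^{-1}|\Sigma_j(P_N)-\Sigma_j(P_a)|^2\to0$. Since $\log(x+\delta)$ is Lipschitz on $x\ge0$, Szegő's limit theorem gives
$$j^{-1}\log\det(\Sigma_j(P_N)+\delta I)\to\int\log\det(P_a+\delta I).$$
The matrix $\Sigma_j(P_N)$ is a compression of multiplication by $P_N$, and $\log(1+\delta/x)$ is convex. Jensen's trace inequality therefore gives
$$0\le j^{-1}\operatorname{tr}\log\big(I+\delta\Sigma_j(P_N)^{-1}\big)\le\int\operatorname{tr}\log(I+\delta P_N^{-1})\to\epsilon(\delta).$$
Letting $\delta\to0$ shows that $j^{-1}\log\det\Sigma_j(P_N)\to\int\log\det P_a$. Consequently,
$$h_T\ge T^{-1}\big(\log\det\Sigma_{2T}(P_N)-\log\det\Sigma_T(P_N)\big)\to\int\log\det P_a .$$
The coefficients of $P'_N$ are bounded and converge to those of $P_a$, while those of $P_a^{-1}$ are summable. So $\int\operatorname{tr}P_a^{-1}P'_N\to p$. Auxiliary Proposition 1 now gives $O'_N\to O_a$ in $\mathcal H_2$.

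*Step 4: feasibility of the limit.* Let $K=O_e\Theta$, with $\|\Theta\|_\infty<1$ and $\langle K,H_0\rangle>\|H_0\|^2$. Put $H'_N=O'_N\Theta^{(N)}$, using Auxiliary Proposition 2. Then $H'_N\rightharpoonup K$ and $\|H'_N\|=\|H_N\|$. Hence
$$\|H'_N-H_0\|^2\to\gamma^2+2\|H_0\|^2-2\langle K,H_0\rangle<\gamma^2,$$
so $H'_N\in\mathcal S$ for large $N$. By (A.9), (A.10) and (A.1), $\mathcal J(G;K,\Phi_e)\le\beta$.

Such $K$ are dense in $\mathcal K_e$, by Auxiliary Proposition 3 and convexity. Thus $\rho_e(G)\le\beta$. Finally, (A.9) with $H'=H_N$ gives
$$\liminf R(f_N;H_N)\ge\mathcal J(G;H_0,\Phi_e)\ge V_e(\beta).\qquad■$$

### Proof of Proposition 5.2(a)

Fix $U\in\mathcal U$. For $H\in\mathcal T_N$, with $\psi_H$ the outer factor of $\Phi_H$, define
$$G_H=\begin{cases}\sigma_\nu(U\psi_H^{-1})&\text{if }e=g,\ \nu/N\to\infty\ (\nu=\infty\text{ allowed}),\\ \sigma_\nu(U\Psi_a^{-1})&\text{if }e=a,\ \nu\to\infty,\ \nu\le T=o(N).\end{cases}$$
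These filters are uniformly bounded in $\mathcal H_\infty$.

**Auxiliary Proposition 4.** Let $H_N\in\mathcal T_N$ and $H'_N\in\mathcal S$. Suppose that $\Delta_\nu(P_{H_N},P_{H'_N})\to0$ and $H'_N\rightharpoonup K$. Then $K\in\mathcal K_e$, and
$$J(G_{H_N};H'_N)\to\mathcal J(U\Psi_e^{-1};K,\Phi_e).$$

*Proof.* Comparing the coefficients at lag zero gives $\|H'_N\|^2\to\|H_0\|^2+\gamma^2$. Since $H'_N\in\mathcal S$, it follows that $\langle K,H_0\rangle\ge\|H_0\|^2$. Also, for uniformly bounded filters $E_N$ of degree at most $\nu$,
$$|\langle E_N(P_{H'_N}-P_N),E_N\rangle|\le\|E_N^*E_N\|\,\Delta_\nu(P_N,P_{H'_N})\to0. \tag{A.11}$$

Let $e=g$, and let $\psi$ be either $\psi_{H_N}$ or $O_{N,\delta}$ with $\delta>0$ fixed. Then $\|\psi^{-1}\|_\infty\le c$ and $\|\psi\|_4\le c$. Writing $\partial=d/d\theta$,
$$\psi^{-1}\partial\psi+(\psi^{-1}\partial\psi)^*=\psi^{-1}\,\partial(\psi\psi^*)\,\psi^{-*}.$$
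The two terms on the left are orthogonal, being strictly causal and strictly anticausal. Bernstein's inequality in $L^4$ and (T1) give $\|\partial(\psi\psi^*)\|\le cN$. Hence $\|\partial(\psi^{-1})\|\le cN$.

For fixed $x\in\mathcal R$, the filter $E_N=\sigma_\nu(x\psi^{-1})$ therefore differs from $x\psi^{-1}$ by $O(N/\nu)$ in $L^2$. The difference is uniformly bounded, so it tends to zero in $L^4$. Thus $\|E_N\psi\|\to\|x\|$.

Take $\psi=\psi_{H_N}$ and $x=U$. Then (A.11), (T2) and (A.1) give the asserted limit of the MSE.

Next take $\psi=O_{N,\delta}$ and any row polynomial $x$. By (A.11),
$$\|xO_\delta^{-1}K\|\le\liminf\|E_NH'_N\|=\liminf\|E_NH_N\|\le\|x\|.$$
So $O_\delta^{-1}K$ is Schur. Letting $\delta\to0$ shows that $O_g^{-1}K$ is Schur, and hence $K\in\mathcal K_g$.

For $e=a$, (T3) allows $P_N$ to be replaced by $P_a$ in (A.11). The same two arguments then apply to $\sigma_\nu(U\Psi_a^{-1})$ and $\sigma_\nu(xO_a^{-1})$, which converge boundedly in $L^2$. ■

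Weak compactness turns this into two uniform statements. Let $\varepsilon_N\to0$, and consider all $H\in\mathcal T_N$ and $H'\in\mathcal S$ with $\Delta_\nu(P_H,P_{H'})\le\varepsilon_N$. Then
$$J(G_H;H')\le\rho_e(U\Psi_e^{-1})+o(1). \tag{A.12}$$
If in addition $H'\in\mathcal T_N$, then
$$J(G_H;H')=\mathcal J(U\Psi_e^{-1};H_0,\Phi_e)+o(1). \tag{A.13}$$

Now let $e=g$ and $\nu=\infty$. Suppose first that Prob. 2 has no strictly feasible point. Strong convexity of $\rho_g$ then makes its feasible set a singleton. By (A.7) and Proposition 3.1(c), that point is $G_{\rm M}=0$, and $f=0$ has the required properties.

Otherwise, choose $U_j\in\mathcal U$ with $\rho_g(U_j\Psi_g^{-1})<\beta$ and with $U_j\Psi_g^{-1}$ tending to the solution of Prob. 2. Let $j(N)\to\infty$ slowly enough, and put $G_H=U_{j(N)}\psi_H^{-1}$. By (A.12) and (A.13), for all large $N$:

- $J(G_H;H')\le\beta$ whenever $H\in\mathcal T_N$, $H'\in\mathcal S$ and $P_{H'}=P_H$;
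- $J(G_H;H)\to V_g(\beta)$ uniformly on $\mathcal T_N$.

For large $N$, the rational matrix $H(\zeta)H(1/\zeta)^{\rm T}$ almost surely has a pole of order exactly $N$ at infinity. The sets $\mathcal T_N$ can therefore be chosen so that their spectra are distinct for distinct large $N$.

The estimator first recovers $\Phi_{H'}$ from the limits of the sample autocovariances of the past. By ergodicity this succeeds almost surely. If the result is the spectrum of some $H\in\mathcal T_N$ with $N$ large, the estimator applies $G_H$, which depends only on that spectrum. Otherwise it applies $G_{\rm M}$.

This rule is Borel, since the sets $\mathcal T_N$ are compact and the factors depend continuously on the spectra. The series for $G_{\rm M}z$ can be summed along a fixed subsequence with summable $\mathcal H_2$ tails. The two properties listed above prove (a). ■

### Proof of Proposition 5.2(b)

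The lower bounds follow from (c). For the upper bounds, (a) covers $T=\infty$, so let $T$ be finite.

Since $\beta>J_{\rm o}$, (A.7) shows that Prob. 2 is strictly feasible. Fix $U\in\mathcal U$ with $\rho_e(U\Psi_e^{-1})<\beta$ and with cost arbitrarily close to $V_e(\beta)$. By Proposition 4.1, there is an FIR filter $G^\circ$ with $\bar J(G^\circ)<\beta$.

Put $\ell=\lfloor T/3\rfloor$. Choose $\nu\to\infty$ with $\ell/\nu\to\infty$ and, if $e=g$, with $\nu/N\to\infty$. Let $\Lambda=(\ell/\nu)^{1/8}$.

*Step 1: the selection rule.* From a training block of $2\ell$ observations, form
$$\hat z(\theta)=(2\ell)^{-1/2}\sum_tz_te^{it\theta},\qquad Y=\int|\hat z|^4 .$$
Also form the sample autocovariances of its first $\ell$ observations, normalized by $\ell$.

Fix a countable dense subset of $\mathcal T_N$. If $Y\le\Lambda$, look for the first $H$ in this subset whose autocovariances up to lag $\nu$ are at Euclidean distance less than $1/\Lambda$ from the sample ones. If there is one, select $G_H$. In all other cases, select $G^\circ$.

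Apply the selected filter at the next $\ell-\nu$ instants, and let $\mathcal E$ be the mean of the squared errors at those instants. The aim is to bound $\mathbb E\mathcal E$ uniformly over the true channel $H'\in\mathcal S$.

*Step 2: sample covariances.* Let $\varrho_k$ be the autocovariances of $x=(s,z)$, and let $\varrho_k^z$ be those of $z$. Put $\mathcal D=\sum_{|k|<\ell}|\varrho^z_k|^2$. The spectrum of $s$ and the cross-spectrum are bounded in $L^2$ over $\mathcal S$. Hence $\sum_{|k|<\ell}|\varrho_k|^2\le\mathcal D+c$.

For any block of $\ell$ samples, let $q^2=\sum_{|k|\le\nu}|\hat\varrho_k-\varrho_k|^2$, where $\hat\varrho_k$ are its sample autocovariances. The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality bound each variance by $c(\mathcal D+1)/\ell$. The bias at lag $k$ is $(|k|/\ell)|\varrho_k|$. Therefore
$$\mathbb Eq^2\le c\Lambda^{-8}(\mathcal D+1). \tag{A.14}$$

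Take the block consisting of the $\ell-\nu$ application instants and their $\nu$ predecessors. Truncate $x$ to this block and filter it by $[I\ \ {-G}]$. The output contains the true errors at the application instants. Parseval's identity gives
$$\mathcal E\le\frac{\ell}{\ell-\nu}\big(J(G;H')+cq\big), \tag{A.15}$$
simultaneously for all selectable $G$. No independence between the blocks is needed.

*Step 3: the case $\mathcal D\le\Lambda^2$.* By (A.14), the training autocovariances are within $1/(2\Lambda)$ of the true ones with probability $1-O(\Lambda^{-4})$. On that event, any selected $H$ satisfies $\Delta_\nu(P_H,P_{H'})\le2/\Lambda$. All selectable filters have uniformly bounded MSE on $\mathcal S$. By (A.12), (A.14) and (A.15),
$$\mathbb E\mathcal E\le\max\{\rho_e(U\Psi_e^{-1}),\bar J(G^\circ)\}+o(1).$$

*Step 4: the case $\mathcal D>\Lambda^2$.* Here
$$\mathbb EY\ge\int|\mathbb E\hat z\hat z^*|^2\ge\mathcal D/4 .$$
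Each $\hat z(\theta)$ is a Gaussian vector in $\mathbb R^{2p}$, so
$$\mathbb P\{|\hat z(\theta)|^4\le t\,\mathbb E|\hat z(\theta)|^4\}\le ct^{1/4}.$$
If $Y\le t\,\mathbb EY/2$, this event occurs on a set of frequencies carrying at least half of the weight $\mathbb E|\hat z(\theta)|^4d\theta$. Markov's inequality thus gives $\mathbb P\{Y\le\Lambda\}\le c\Lambda^{-1/4}$.

Outside the event $\{Y\le\Lambda\}$, the rule selects $G^\circ$. On that event, $\mathcal E$ is at most a constant times the mean of $|x_t|^2$ over the application block. This mean has a uniformly bounded second moment, because signal powers are bounded on $\mathcal S$. Hence
$$\mathbb E\mathcal E\le\bar J(G^\circ)+c\Lambda^{-1/8}.$$

Steps 3 and 4 show that $\mathbb E\mathcal E\le\beta$ on all of $\mathcal S$, for large $N$.

*Step 5: typical channels.* If $H'\in\mathcal T_N$, then (T1) gives $\mathcal D\le c$ and $\mathbb EY\le c$. With probability $1-o(1)$, the rule therefore selects some $G_H$ with $\Delta_\nu(P_H,P_{H'})\le2/\Lambda$. By (A.13)–(A.15),
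$$\mathbb E\mathcal E\le\mathcal J(U\Psi_e^{-1};H_0,\Phi_e)+o(1).$$

*Step 6: the estimator.* For $1\le j\le\ell-\nu$, let $G^{(j)}$ be selected from the training block that ends at time $-j$. Set
$$f_N=\frac1{\ell-\nu}\sum_j(G^{(j)}z)_0 .$$
Its memory is at most $3\ell\le T$. Convexity and stationarity give $R(f_N;H')\le\mathbb E\mathcal E$. Thus $\bar R(f_N)\le\beta$, and the average MSE is at most $\mathcal J(U\Psi_e^{-1};H_0,\Phi_e)+o(1)$. This proves (b). ■

### Proof of Proposition 6.1

The convergence of $J_{\rm W}(H)$ follows from (A.2), (T1) and (T2).

**(a)** The inequalities follow from (A.7) and Proposition 3.1(c). By (T1), $\Phi_N\to\Phi_a$ weakly in $L^2$. Since $G$ is bounded, $J(G;H)\to\eta(G)$ in probability. This gives the last assertion.

**(b)** Let $G_{\rm n}$ be the nominal Wiener filter, and put $J_{\rm n}=J_{\rm W}(H_0)$. If $G_{\rm n}=0$, then $\langle GH_0,F\rangle=0$ for all $G$, and all the costs in question equal $\|F\|^2$. So assume $G_{\rm n}\ne0$. Define
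$$g(G)=\sup\{\langle GX,F-GH_0\rangle:\ X\text{ a polynomial},\ \|X\|\le1\}.$$
Optimality of $G_{\rm n}$ under scaling gives $\langle G_{\rm n}H_0,F-G_{\rm n}H_0\rangle=\langle G_{\rm n}\Gamma,G_{\rm n}\rangle>0$. Hence $g(G_{\rm n})>0$.

As $\gamma\to0$, one has $J(G_{\rm M};H_0)\le\bar J(G_{\rm n})\to J_{\rm n}$. So $G_{\rm M}\to G_{\rm n}$ in $\mathcal H_2$. Since $g$ is lower semicontinuous,
$$J_{\rm o}\ge J(G_{\rm M};H_0)+2\gamma g(G_{\rm M})\ge J_{\rm n}+2\gamma g(G_{\rm n})-o(\gamma). \tag{A.16}$$

Let $G$ attain $V_{\rm W}$. By Proposition 3.1(c),
$$J(G;H_0)\le V_{\rm W}\le\eta(G_{\rm n})=J_{\rm n}+O(\gamma^2).$$
Thus $G\to G_{\rm n}$ in $\mathcal H_2$. Also $\|G\|_\infty$ stays bounded, because $G\Psi_g$ is bounded in the finite-dimensional space $\mathcal U$ and $\Phi_g\ge\Gamma$. Hence $g(G)\to g(G_{\rm n})$.

Write $\xi=\Xi(0)$, whose entries lie in $L_+$, and let $\varepsilon=\|H_0\|_\infty^{-2}$. Apply (A.5) with $D=0$ to the rows of $I-\varepsilon\xi H_0^*$. One has
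$$(I-\varepsilon\xi H_0^*)(H_0+\xi)=H_0+\xi(I-\varepsilon H_0^*H_0)-\varepsilon\xi H_0^*\xi .$$
The three terms are orthogonal by circular symmetry. Therefore
$$\int\operatorname{tr}P_g\le\|H_0\|^2+\kappa^2\gamma^2+O(\gamma^4),\qquad\kappa^2=m^{-1}\|I-\varepsilon H_0^*H_0\|^2<1 .$$
Every $K\in\mathcal K_g$ then satisfies $\|K-H_0\|^2\le\int\operatorname{tr}P_g-\|H_0\|^2\le\kappa^2\gamma^2+O(\gamma^4)$, and also $\|K\|\ge\|H_0\|$. Consequently,
$$\mathcal J(G;K,\Phi_g)\le J(G;K)+\langle G(P_a-KK^*),G\rangle\le J(G;K)+\gamma^2\|G\|_\infty^2 .$$
Expanding $J(G;K)$ about $H_0$ gives
$$\rho_g(G)\le J_{\rm n}+2\kappa\gamma\,g(G_{\rm n})+o(\gamma).$$
By (A.16), $\rho_g(G)<J_{\rm o}$ for small $\gamma$. The unconstrained minimizer is then feasible at $\beta=J_{\rm o}$.

**(c)** For $p>m$, the rank-deficient $p\times m$ matrices have codimension at least two, over both $\mathbb R$ and $\mathbb C$. For $N\ge1$, the evaluation $X\mapsto X(\zeta)$ is onto the real matrices when $\zeta$ is real, and onto the complex matrices otherwise. A dimension count shows that, almost surely, $H$ has full column rank throughout $|\zeta|\le1$. Include this property in $\mathcal T_N$.

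Such an $H$ has a stable left inverse. Hence $P_{H'}=P_H$ implies $H'=H\Theta$ with $\Theta$ Schur. Any weak limit $K$ of such channels in $\mathcal S$ therefore satisfies $\|K\|\le\|H_0\|$. As in Auxiliary Proposition 4, it also satisfies $\langle K,H_0\rangle\ge\|H_0\|^2$. This forces $K=H_0$.

So (A.12) and (A.13) hold for $\nu=\infty$ and equal spectra, with $\rho_g(G)=\mathcal J(G;H_0,\Phi_g)$. Since $\eta(G_{\rm M})\le J_{\rm o}$, Proposition 3.1(c) shows that either $V_{\rm W}<J_{\rm o}$, or else $G_{\rm M}=0$ and $V_{\rm W}=\|F\|^2$. In the first case, the construction for Proposition 5.2(a) applies with $\beta=J_{\rm o}$. In the second, take $f=0$. ■
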